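\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,a4wide,amssymb,amsmath,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lm}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Xp}{X_{\bullet}}
\newcommand{\Yp}{Y_{\bullet}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Hbar}{\overline{\mathcal{H}}}
\newcommand{\hG}{\widehat{\Gamma}}

\begin{document}

\title{Universal rates for classification with\\ a prescribed rejection probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
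\maketitle

\begin{abstract}
A classifier that may reject a fixed fraction of the examples can learn faster than one that must label them all. We determine how much faster. For every pointwise measurable class of at least two binary classifiers on a Polish space, we find the optimal rate of the error conditional on classifying. The rates are universal: their constants may depend on the distribution. For realizable distributions, the optimal error is zero, decays exponentially, or decays arbitrarily slowly. For arbitrary distributions, the optimal rate of the excess over the best classifier of the class is exponential, nearly exponential, or arbitrarily slow. Thus no polynomial rate is ever optimal. In both settings, the slow case occurs exactly when the class shatters all finite subsets of an uncountable set. For VC classes and arbitrary distributions, the assigned labels can moreover be made to agree with those of a best classifier, up to an exponentially small probability.

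\medskip
\noindent\emph{Keywords:} reject option, confidence sets, universal learning, unlabeled data.
\end{abstract}

\section{Introduction}

In binary classification one predicts a label $Y\in\{0,1\}$ from a feature $X\in\cX$. When a wrong answer is costly, the predictor may be allowed to reject some examples. Denis and Hebiri~\cite{DH15} fix in advance the probability $\eps$ of classifying, and judge a procedure by its error conditional on classifying. They show that a plug-in rule calibrated on unlabeled data is consistent, and they obtain rates from a margin condition and a deviation bound for the regression estimator. Their framework raises a basic question: for a given model, how fast can errors disappear when a fixed fraction of the examples may be rejected? Two lines of work bear on it.

i) The first studies the reject option, either with a fixed cost~\cite{Ch70,HW06,BZ21} or with a fixed probability~\cite{DH15,SGJ19}. The resulting rates are typically polynomial in the sample size $n$. The selective classifiers of El-Yaniv and Wiener~\cite{EW10,WE15} give a stronger guarantee, since they reproduce the labels of a best classifier in a class $\cH$. However, they do not control the rejection probability, which can equal one even for intervals on the line.

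ii) The second classifies the learning curves of all classes $\cH$, with constants that may depend on the distribution. For realizable distributions the optimal rate is $e^{-n}$, $1/n$, or arbitrarily slow~\cite{BHMHY21}. For arbitrary distributions it is $e^{-n}$, $e^{-o(n)}$, $o(n^{-1/2})$, or arbitrarily slow~\cite{HM26}. Halfspaces, like many other standard models, have the polynomial rates. These results do not allow rejection.

We give the corresponding classification in the framework of Denis and Hebiri, for every pointwise measurable class on a Polish space. It is the same for all $\eps\in(0,1)$, so rejecting one example in a million is enough to remove the polynomial rates. Apart from the finiteness of $\cH$, what matters is whether certain configurations can be \emph{uncountable}; they are defined in Section~\ref{sec:dim}. The table gives the optimal rate of the conditional error in excess of the best risk in $\cH$, from $n$ labeled and $n$ unlabeled examples.

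\begin{center}
\begin{tabular}{l||c|c}
Class & Realizable & Arbitrary distributions\\ \hline
finite, with at least two elements & $0$ & $e^{-cn}$\\
infinite, with no uncountable star & $0$ & $e^{-o(n)}$\\
an uncountable star, countable VC dimension & $e^{-cn}$ & $e^{-o(n)}$\\
uncountable VC dimension & arbitrarily slow & arbitrarily slow
\end{tabular}
\end{center}

Our construction has two further consequences. For countable VC dimension and realizable distributions, the error can be made exponentially small in the number of \emph{unlabeled} examples, once the number of labels exceeds a threshold depending on the distribution. For finite VC dimension and any distribution, the labels of a best classifier can be reproduced with exponentially small failure probability and with classification probability exactly $\eps$.

Section~\ref{sec:dim} introduces the relevant dimensions. Section~\ref{sec:guard} defines the procedures and states the theorems. Section~\ref{sec:ccl} concludes, and the Appendix contains all proofs.

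\bigskip
\noindent\emph{Notation:} Let $(X,Y)$ have law $\Pro$, let $\mu$ be the law of $X$, and put $\eta^*(x)=\Pro(Y=1\mid X=x)$. The Bayes classifier is $s^*=\1\{\eta^*\ge1/2\}$. For classifiers $g,g'$, write $R(g)=\Pro(g(X)\ne Y)$ and $d(g,g')=\mu(g\ne g')$. The closure of $\cH$ for $d$ is $\Hbar$, and $R_\cH=\inf_{h\in\cH}R(h)$. We call $\Pro$ \emph{realizable} if $R_\cH=0$. In that case $Y=s^*(X)$ almost surely and $s^*\in\Hbar$.

A procedure observes an i.i.d.\ labeled sample $\cD_n$, an unlabeled sample $\cD_N$ and the feature of a new pair $(\Xp,\Yp)$, all independent. It returns a possibly randomized confidence set $\hG\in\{\{0\},\{1\},\{0,1\}\}$, where $\{0,1\}$ means rejection. With $\bP$ denoting probability over all sources of randomness, its risk and excess risk are
\[
\bR_n=\bP\big(\Yp\notin\hG\;\big|\;|\hG|=1\big),\qquad \cE_n=\bR_n-R_\cH ,
\]
with the convention $0/0=0$. We fix $\eps\in(0,1)$. A procedure has \emph{level $\eps$} if $\bP(|\hG|=1)\to\eps$ for every $\Pro$, which is the type of control obtained in~\cite{DH15}. It is \emph{exact} if $\bP(|\hG|=1\mid\cD_n)=\eps$ for every $\Pro$ and all sample sizes.

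We write $R_n$ for the empirical risk and $\hat h$ for its minimizer over $\cH$. The positive constants $C,c$ may change from line to line. They may depend on $\Pro$, $\cH$, $\eps$ and the procedure, but not on $n$ or $N$.

\section{Countable dimensions}
\label{sec:dim}

\subsection{Definition and properties}

The following measurability assumption is in force throughout.
{\it
\begin{itemize}
\item[{\bf (M)}] The space $\cX$ is Polish, and $\cH$ has a countable subclass of Borel classifiers such that each $h\in\cH$ is the pointwise limit of a sequence from this subclass.
\end{itemize}}

\begin{definition}
Let $K\subset\cX$.
\begin{enumerate}
\item $K$ is \emph{finitely shattered} if every labeling of every finite subset of $K$ is realized by some $h\in\cH$. The class has \emph{countable VC dimension} if every finitely shattered set is at most countable, and \emph{uncountable VC dimension} otherwise.
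\item $K$ is a \emph{star} if there is a label $y$ such that, for every finite $S\subset K$ and every $x\in S$, some $h\in\cH$ equals $1-y$ at $x$ and equals $y$ on $S\setminus\{x\}$.
\end{enumerate}
\end{definition}

Stars are an infinite version of the star sets of Hanneke and Yang~\cite{HY15}. Every finitely shattered set is a star. The next result, a variant of theorems of Talagrand~\cite{Ta87} and van Handel~\cite{vH13}, gives the probabilistic meaning of the first notion. Let $\pi_k(\mu)$ be the probability that $k$ independent points with law $\mu$ receive all $2^k$ labelings from $\cH$.

\begin{proposition}\label{prop:gc}
The following statements are equivalent.
\begin{enumerate}
\item $\cH$ has countable VC dimension.
\item $\pi_k(\mu)^{1/k}\to0$ for every $\mu$.
\item $\cH$ satisfies the uniform law of large numbers for every $\mu$.
\end{enumerate}
\end{proposition}

Stars control the region on which the data leave the label undetermined.

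\begin{proposition}\label{prop:star}
Let $q_n$ be the probability that two members of $\cH$ fit $\cD_n$ perfectly and disagree at $\Xp$. If $\cH$ has no uncountable star, then $q_n\to0$ for every $\Pro$.
\end{proposition}

\subsection{Examples}

Thresholds on $\mathbb R$ have no uncountable star. Neither has the class of all classifiers on $\mathbb N$, although it requires arbitrarily slow rates without rejection.

Closed intervals, and closed halfspaces in dimension at least two, have finite VC dimension and an uncountable star. For intervals the whole line is a star, and for halfspaces a circle is one.

Finite unions of closed intervals finitely shatter the line. Compact convex subsets of the plane finitely shatter a circle. These two classes have uncountable VC dimension.

\subsection{Relation with earlier constructions}

Suppose that $\mu$ is known. Under (M), a class satisfying Proposition~\ref{prop:gc} is covered by finitely many brackets of small $\mu$-width~\cite{vH13}. One could select a bracket and reject where it leaves the label undetermined. These brackets depend on $\mu$, however, and the existence theorem does not construct them from a sample.

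We rely instead on an idea of Hanneke~\cite{Ha12}. In active learning of VC classes, he infers labels from the tuples that remain shattered by arbitrarily small neighborhoods of the target. His analysis already shows that, for such classes and realizable distributions, errors can be confined to a small region. Goel, Hanneke, Moran and Shetty~\cite{GHMS23} use related probabilities of shattering for sequential prediction with abstention. Our version of this idea is centered on an arbitrary classifier, has a deterministic bound on the number of rejections, and covers classes of infinite VC dimension.

\section{Guarded $\eps$-confidence sets}
\label{sec:guard}

\subsection{Definition of the guarded $\eps$-confidence sets}

Let $T=N+1$. The \emph{pool} $Z_1,\dots,Z_T$ consists of $\cD_N$ and of $Z_T=\Xp$. Let $d_T(g,g')$ be the proportion of the pool on which $g\ne g'$. We first explain how to reject a given part of the pool while keeping the level exact. The argument is the symmetry argument of conformal prediction~\cite{VGS05}.

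\begin{definition}\label{def:set}
Let $g$ be a classifier and $F\subset\{1,\dots,T\}$. If $|F|>(1-\eps)T$, replace $F$ by $\emptyset$. With $\xi$ uniform on $[0,1]$ and independent of the data, the $\eps$-confidence set based on $g$ with \emph{guard} $F$ is
\[
\hG=\begin{cases}\{g(\Xp)\}&\text{if } T\notin F\text{ and }\xi\le \eps T/(T-|F|),\\ \{0,1\}&\text{otherwise.}\end{cases}
\]
\end{definition}

We always use a classifier $g$ that depends only on $\cD_n$, and a guard that is permuted along with the pool. Averaging over permutations gives
\begin{equation}\label{eq:exact}
\bP\big(|\hG|=1\;\big|\;\cD_n,\ \text{the unordered pool}\big)=\eps .
\end{equation}

It remains to find a small guard that contains all errors of $g$. Guarding every point at which some nearby classifier disagrees with $g$ is too costly: if $g\equiv0$, a short interval can contradict it anywhere. We guard a point only if its label can be reversed together with those of many other points.

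Fix $\theta\in(0,1)$. For $l\ge0$ and $r\ge0$, call $(i,j_1,\dots,j_l)\in\{1,\dots,T\}^{l+1}$ \emph{reversible} if some $h\in\cH$ satisfies
\[
d_T(h,g)\le r+l/T\qquad\text{and}\qquad h\ne g\ \text{ at each of } Z_i,Z_{j_1},\dots,Z_{j_l}.
\]
Let $G_l(g,r)$ be the set of indices $i$ for which a proportion at least $\theta^l/2$ of the $T^l$ choices of $(j_1,\dots,j_l)$ gives a reversible tuple. These sets increase with $r$.

\begin{definition}\label{def:guard}
Let $\delta\in(0,1)$.
\begin{enumerate}
\item Take $\theta=\delta/2$. The guard $F_\delta(g,r)$ is the first of $G_0(g,r),\dots,G_T(g,r)$ with at most $2\theta T$ elements.
\item If $\cH$ has finite VC dimension $V$, take $\theta=\delta/(2V+2)$. For each $l\le V$, select the largest of the sets $G_l(g,r)$, $r\ge0$, with at most $2\theta T$ elements. The guard $F_\delta(g)$ is the union of the selected sets.
\end{enumerate}
Whenever no set qualifies, the empty set is selected.
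\end{definition}

Both guards have at most $\delta T$ elements. The second does not require a bound $r$ on the error of $g$.

\subsection{Theoretical performance}

The guards have the following property.

\begin{proposition}\label{prop:guard}
Assume that $\cH$ has countable VC dimension. Fix $\mu$, $h^*\in\Hbar$ and $\delta\in(0,1)$. There are $r_0,C,c>0$ such that, with probability at least $1-Ce^{-cN}$, simultaneously for all $g$ and $r$ with $d_T(g,h^*)\le r\le r_0$,
\[
\{i: g(Z_i)\ne h^*(Z_i)\}\subset F_\delta(g,r).
\]
If the VC dimension is finite, the same statement holds with $F_\delta(g)$.
\end{proposition}

We begin with realizable distributions. In Theorems~\ref{thm:real} and~\ref{thm:agn}, the upper bounds use $N=n$, so they also apply to a supervised sample after erasing half of its labels. The lower bounds hold for any sequence $N=N_n$.

\begin{theorem}\label{thm:real}
Under (M), exactly one of the following cases occurs.
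\begin{enumerate}
\item $\cH$ has no uncountable star. Then some procedure of level $\eps$ has $\bR_n=0$ for all $n$ and all realizable $\Pro$.
\item $\cH$ has an uncountable star and countable VC dimension. Then some exact procedure has $\bR_n\le Ce^{-cn}$ for all realizable $\Pro$. Every procedure of level $\eps$ has $\limsup_n2^{n+N}\bR_n>0$ for some realizable $\Pro$.
\item $\cH$ has uncountable VC dimension. Then, for every sequence $u_n\to0$ and every procedure of level $\eps$, there is a realizable $\Pro$ with $\bR_n\ge u_n$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

The procedure in the first case is that of~\cite{EW10}, with additional random rejections; its level is only asymptotic. The theorem identifies the classes for which any procedure of level $\eps$ can be free of errors. In the second case the lower bound involves $n+N$ rather than $n$. The next result shows that this reflects a real gain from unlabeled data.

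\begin{theorem}\label{thm:ssl}
Assume (M) and countable VC dimension. There is a procedure with $\bP(|\hG|=1)=\eps$ for all $\Pro$ and all $N\ge n$, which has the following property. For every realizable $\Pro$ there is $n_0$ such that
\[
\bR_n\le Ce^{-cN}\qquad\text{whenever } N\ge n\ge n_0 .
\]
\end{theorem}

Thus a fixed number of labels suffices to drive the risk to zero, without any cluster assumption. Here the level is averaged over $\cD_n$, as in~\cite{DH15}: the procedure uses the unlabeled data to recognize an unrepresentative labeled sample, and then rejects.

With noisy labels some errors are unavoidable. One can still ask that the assigned labels be optimal. For the last part of the next theorem, recall the oracle of~\cite{DH15}. Let $f^*=\max(\eta^*,1-\eta^*)$, and consider their assumption
{\it
\begin{itemize}
\item[{\bf (A1)}] The law of $f^*(X)$ has no atom.
\end{itemize}}
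\noindent Let $\alpha_\eps$ be the $(1-\eps)$-quantile of $f^*(X)$. The oracle $\Gamma^\bullet_\eps(x)$ equals $\{s^*(x)\}$ if $f^*(x)\ge\alpha_\eps$, and $\{0,1\}$ otherwise.

\begin{theorem}\label{thm:labels}
Assume (M).
\begin{enumerate}
\item Let $\cH$ have countable VC dimension, let $N=n$, and let $0\le\psi(n)=o(n)$. There is an exact procedure such that, for every $\Pro$ with $s^*\in\Hbar$ and $\mu(\eta^*=1/2)=0$,
\[
\bP\big(s^*(\Xp)\notin\hG\big)\le Ce^{-\psi(n)}.
\]
\item Let $\cH$ have finite VC dimension. There is an exact procedure such that, for every $\Pro$,
\[
\bP\big(\tilde h(\Xp)\notin\hG\big)\le C(e^{-cn}+e^{-cN}),
\]
where $\tilde h$ is a minimizer of $R$ over $\Hbar$ that depends only on $\Pro$ and $\cD_n$.
\item Let $\cH$ have finite VC dimension and let $\eps<\eps'<1$. There is an exact procedure such that, for every $\Pro$ satisfying (A1) and $\1\{\eta^*\ge a\}\in\Hbar$ for all $a\in(0,1)$,
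\[
\bP\big(|\hG|=1,\ \hG\ne\Gamma^\bullet_{\eps'}(\Xp)\big)\le C(e^{-cn}+e^{-cN}).
\]
\end{enumerate}
\end{theorem}

The second statement is the pointwise competitiveness studied in~\cite{WE15}. Here it needs no Bernstein condition, no bound on a disagreement coefficient and no uniqueness of the minimizer. The third gives an individual guarantee: outside an event of exponentially small probability, the label assigned to $\Xp$ has conditional probability at least $\alpha_{\eps'}$ given $\Xp$. Taking for $\cH$ the halfspaces, it covers the Gaussian mixture of~\cite{DH15}, and every model satisfying (A1) in which $\eta^*$ is an increasing function of a linear form.

We finally classify the rates for arbitrary distributions.

\begin{theorem}\label{thm:agn}
Assume (M) and $|\cH|\ge2$. Exactly one of the following cases occurs.
\begin{enumerate}
\item $\cH$ is finite. Then some exact procedure has $\cE_n\le Ce^{-cn}$ for all $\Pro$. Every procedure of level $\eps$ has $\limsup_n2^n\cE_n>0$ for some $\Pro$.
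\item $\cH$ is infinite and has countable VC dimension. Then, for every $0\le\psi(n)=o(n)$, some exact procedure has $\cE_n\le Ce^{-\psi(n)}$ for all $\Pro$. No procedure of level $\eps$ has $\cE_n\le Ce^{-cn}$ for all $\Pro$.
\item $\cH$ has uncountable VC dimension. Then, for every sequence $u_n\to0$ and every procedure of level $\eps$, there is $\Pro$ with $\cE_n\ge u_n$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

The benchmark $R_\cH$ is that of~\cite{HM26}. It does not use the reject option, so $\cE_n$ may be negative. In the proof of the second case, the procedure gains on the benchmark whenever there is a region where some label has error below $R_\cH$. If there is no such region, the noise level is constant and Theorem~\ref{thm:labels} applies.

\section{Conclusion}
\label{sec:ccl}

Under (M), a fixed rejection probability removes the polynomial rates from universal learning, and countable VC dimension separates the fast classes from those that admit no rate. Three limits of these results should be kept in mind. The constants depend on the distribution. The guards are not claimed to be efficiently computable. The oracle of~\cite{DH15} is matched only at a slightly larger level, and we claim no exponential rate for the excess over $\Gamma^\bullet_\eps$ itself. We leave open whether the second statement of Theorem~\ref{thm:labels} extends to all classes of countable VC dimension.

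\section{Appendix}

We replace $\cH$ by the countable subclass in (M). This preserves its traces on finite sets, its closure $\Hbar$ and its finiteness. Ties between empirical minimizers are broken by a fixed enumeration. Countably many Borel sets can be made clopen by refining a Polish topology without changing its Borel sets~\cite[Section~13]{Ke95}. We may therefore assume that every $h\in\cH$ is continuous.

We use Sauer's lemma, symmetrization, and the inequalities of Hoeffding and McDiarmid; see~\cite{BBL05}. The last one states that if changing one of $m$ independent variables changes $W$ by at most $a/m$, then $\bP(|W-\bE W|>u)\le2e^{-2mu^2/a^2}$. We also use the following fact. If $h^*\in\Hbar$, then almost surely there are members of $\cH$, arbitrarily close to $h^*$, that agree with $h^*$ on a given finite i.i.d.\ sample. Indeed, $h$ disagrees with $h^*$ on a sample of size $m$ with probability at most $m\,d(h,h^*)$.

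\subsection{Tool lemmas}

The first lemma combines a compactness argument in the spirit of~\cite{Ta87} with a classical construction of perfect sets~\cite{My64}.

\begin{lm}\label{lem:perfect}
Let $\mathcal Z$ be Polish. For $k\ge1$, let $\cS_k\subset\mathcal Z^k$ be an open, permutation invariant set of tuples with distinct entries. Assume that every subtuple of length $j$ of a member of $\cS_k$ belongs to $\cS_j$. Call a set homogeneous if, for every $k$, all $k$-tuples of its distinct elements belong to $\cS_k$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is an uncountable homogeneous set.
\item[(b)] There is a homogeneous Cantor set.
\item[(c)] Some probability measure $Q$ satisfies $\limsup_kQ^k(\cS_k)^{1/k}>0$.
\end{enumerate}
\end{lm}

\begin{proof}
Clearly (b) implies (a). It implies (c) by taking an atomless law on the Cantor set. We show that each of (a) and (c) gives a nonempty homogeneous set $A$ without isolated points, and that such a set gives (b).

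Under (a), keep the points of the set all of whose neighborhoods meet it in an uncountable set. By second countability only countably many points are removed, and the remaining set has no isolated point.

Under (c), there is $a>0$ with $Q^k(\cS_k)\ge e^{-ak}$ for infinitely many $k$. For these $k$, let $\nu_k=Q^k(\cdot\mid\cS_k)$, and let $\nu_{k,j}$ be its marginal on $j\le k$ coordinates. Relative entropy with respect to a product measure is superadditive over disjoint blocks, so
\[
\mathrm{KL}(\nu_{k,j}\|Q^j)\le\frac{\mathrm{KL}(\nu_k\|Q^k)}{\lfloor k/j\rfloor}\le 2aj .
\]
For each $j$, the densities of the $\nu_{k,j}$ are therefore uniformly integrable. By the Dunford--Pettis theorem and a diagonal argument, along a subsequence the $\nu_{k,j}$ converge on all Borel sets, for every $j$. The limits are consistent exchangeable laws carried by the $\cS_j$. They define an infinite exchangeable sequence whose terms are almost surely distinct and form a homogeneous set $A$. By de Finetti's theorem the sequence is conditionally i.i.d. Hence, almost surely, every neighborhood of each term is visited infinitely often, and $A$ has no isolated point.

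Given $A$, fix a complete metric. We construct, for each $m\ge1$, disjoint closed balls $B_v$, $v\in\{0,1\}^m$, centered in $A$ and of radius at most $2^{-m}$, such that $B_{v0},B_{v1}\subset B_v$ and $\prod_vB_v\subset\cS_{2^m}$. At each stage, choose two points of $A$ in the interior of each previous ball (anywhere at the first stage). The chosen points form a tuple in the open set $\cS_{2^m}$, so sufficiently small balls around them are suitable. Then $K=\bigcap_m\bigcup_{v\in\{0,1\}^m}B_v$ is a Cantor set. Finitely many distinct points of $K$ lie in distinct balls at some stage, so $K$ is homogeneous.
\end{proof}

Since the classifiers are continuous, the lemma applies to shattered tuples in $\cX$. It also applies to \emph{star tuples} in $\cX\times\{0,1\}$. These are the labeled tuples such that, for each entry, some $h\in\cH$ errs on this entry and on no other.

\begin{lm}\label{lem:cells}
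If $\cH$ has uncountable VC dimension, there are a law $\mu$ and nested partitions $\Pi_m$ of a set of full measure into $2^m$ cells of mass $2^{-m}$, such that every labeling of the cells of $\Pi_m$ is realized by a member of $\cH$.
\end{lm}

\begin{proof}
Run the construction above for shattered tuples. At stage $m$, choose one classifier for each labeling of the centers. Take the balls so small that these finitely many continuous classifiers are constant on each ball. Let $\mu$ give mass $2^{-m}$ to each cell $K\cap B_v$, $v\in\{0,1\}^m$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gc}}

The first two statements are equivalent by Lemma~\ref{lem:perfect}. Assume that they hold. For $a\in(0,1)$, a sample of size $m$ contains a shattered subset of size $\lceil am\rceil$ with probability at most $2^m\pi_{\lceil am\rceil}(\mu)$, which tends to zero. By Sauer's lemma, the number $L_m$ of labelings of the sample satisfies $\bE\log L_m=o(m)$.

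Fix a Borel function $\varphi$ with values in $\{0,1\}$, and consider the functions $(x,y)\mapsto\varphi(x,y,h(x),h'(x))$ with $h,h'\in\cH$. They have at most $L_m^2$ traces. Their empirical Rademacher average is thus at most $\sqrt{2\log(2L_m^2)/m}$, and tends to zero in mean. Let $\Delta_m$ be the largest absolute difference between their empirical and true means. Symmetrization and McDiarmid's inequality give, for every $\Pro$ and every fixed $u>0$,
\begin{equation}\label{eq:unif}
\bE\Delta_m\to0,\qquad \bP(\Delta_m>u)\le Ce^{-cm}.
\end{equation}
This proves the third statement.

Conversely, suppose that the VC dimension is uncountable and take $\mu$ from Lemma~\ref{lem:cells}. Given $n$ sample points, some $h\in\cH$ equals one exactly on the cells of $\Pi_m$ that contain them. Its empirical mean is one and its true mean is at most $n2^{-m}$. As $m$ is arbitrary, the uniform law fails. \qed

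\subsection{Proof of Proposition~\ref{prop:star}}

Consider an infinite i.i.d.\ sequence with law $\Pro$. Let $A_i$ be the event that, for every finite set of other indices, some $h\in\cH$ fits the corresponding observations and errs on the $i$th one. Put $q=\bP(A_1)$. Of two classifiers that disagree at $\Xp$, one errs on $(\Xp,\Yp)$. Hence $\limsup q_n\le q$.

The events $A_i$ are exchangeable, so de Finetti's theorem and Jensen's inequality give $\bP(A_1\cap\dots\cap A_k)\ge q^k$. On this intersection the first $k$ observations form a star tuple. If $q>0$, Lemma~\ref{lem:perfect} gives an uncountable homogeneous set of labeled points. Uncountably many of them have the same label, and their features form a star. Therefore $q=0$. \qed

\subsection{Proof of Proposition~\ref{prop:guard}}

Fix a Borel version of $h^*$ and any $\theta\in(0,1)$. For $u>0$, let $\cC_l(u)\subset\cX^l$ be the set of tuples for which some $h\in\cH$ with $d(h,h^*)<u$ differs from $h^*$ at every entry. Put $\cC_l=\bigcap_{u>0}\cC_l(u)$ and $c_l=\mu^l(\cC_l)$. Since $h^*\in\Hbar$, the empty tuple belongs to $\cC_0$ and $c_0=1$.

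\medskip\noindent\emph{Step 1.} Almost surely, the following holds.
\begin{itemize}
\item[$(*)$] For every $J\subset\{1,\dots,T\}$ with $(Z_j)_{j\in J}\in\cC_{|J|}$, some $h\in\cH$ satisfies $\{i:h(Z_i)\ne h^*(Z_i)\}=J$.
\end{itemize}
Indeed, fix $J$ and condition on $(Z_j)_{j\in J}\in\cC_{|J|}$. For each $u>0$, choose a classifier witnessing membership in $\cC_{|J|}(u)$. It differs from $h^*$ at some other pool point with probability at most $Tu$. Let $u\to0$.

Subtuples of a member of $\cC_l$ again belong to the corresponding sets $\cC_j$. Applying $(*)$ to a pool of size $l$ shows that almost every tuple of $\cC_l$ is shattered. Thus $c_l\le\pi_l(\mu)$.

\medskip\noindent\emph{Step 2.} By Proposition~\ref{prop:gc}, there is a smallest $k\ge0$ with $c_{k+1}<\theta^{k+1}$. Then $c_l\ge\theta^l$ for $l\le k$. If the VC dimension $V$ is finite, then $k\le V$. Choose $u\in(0,1)$ and $0<\gamma\le\theta^k/4$ such that
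\[
\mu^{k+1}\big(\cC_{k+1}(u)\big)\le\theta^{k+1}-2\gamma ,
\]
and set $r_0=\min\{u/4,\ \gamma/(k+1)\}$. We may assume $k/T\le u/4$, since smaller values of $T$ are absorbed in $C$. With probability at least $1-Ce^{-cT}$, property $(*)$ and the following statements hold.
\begin{enumerate}
\item[(i)] For each $l\le k$, a proportion at least $\theta^l-\gamma$ of the $l$-tuples of indices have distinct entries and give a point of $\cC_l$.
\item[(ii)] A proportion at most $\theta^{k+1}-\gamma$ of the $(k+1)$-tuples of indices give a point of $\cC_{k+1}(u)$.
\item[(iii)] $\sup_{h\in\cH}|d_T(h,h^*)-d(h,h^*)|<u/4$.
\end{enumerate}
Statement (iii) follows from~\eqref{eq:unif}. The proportions in (i) and (ii) have expectations $c_l+O(1/T)$ and $\mu^{k+1}(\cC_{k+1}(u))+O(1/T)$. They change by at most $(k+1)/T$ when one point changes, so McDiarmid's inequality applies. This event does not involve $g$ or $r$.

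\medskip\noindent\emph{Step 3.} On this event, let $d_T(g,h^*)\le r\le r_0$ and $D=\{i:g(Z_i)\ne h^*(Z_i)\}$. We claim that
\begin{equation}\label{eq:claim}
D\subset G_l(g,r)\ \text{ for all } l\le k,\qquad\text{and}\qquad |G_k(g,r)|\le2\theta T .
\end{equation}

Let $i\in D$ and $l\le k$. The tuples counted in (i) that avoid $D$ have proportion at least $\theta^l-\gamma-lr_0\ge\theta^l/2$. For such a tuple, with index set $J$, the classifier given by $(*)$ differs from $g$ exactly on $D\cup J$. Its distance to $g$ is at most $r+l/T$. Adding $i$ to the tuple therefore gives a reversible tuple, and $i\in G_l(g,r)$.

Next consider a reversible $(k+1)$-tuple that avoids $D$. Its witness $h$ differs from $h^*$ at every entry, and
\[
d_T(h,h^*)\le2r_0+k/T\le3u/4 .
\]
By (iii), $d(h,h^*)<u$, so the tuple is counted in (ii). The tuples that meet $D$ have proportion at most $(k+1)r_0\le\gamma$. Hence there are at most $\theta^{k+1}T^{k+1}$ reversible $(k+1)$-tuples. Each $i\in G_k(g,r)$ is the first entry of at least $\theta^kT^k/2$ of them. This proves~\eqref{eq:claim}.

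\medskip\noindent\emph{Step 4.} For $\theta=\delta/2$, relation~\eqref{eq:claim} shows that $F_\delta(g,r)=G_l(g,r)$ for some $l\le k$, and that this set contains $D$. For $\theta=\delta/(2V+2)$, it shows that the set selected for $l=k$ in the definition of $F_\delta(g)$ contains $G_k(g,r)$, and hence $D$. \qed

\subsection{Proof of Theorem~\ref{thm:real}}

\subsubsection{Upper bounds}

In the first case, reject if two members of $\cH$ that fit $\cD_n$ disagree at $\Xp$. Otherwise return $\{\hat h(\Xp)\}$ with probability $\eps$, and reject with probability $1-\eps$. The level is $\eps$ by Proposition~\ref{prop:star}. If $\Pro$ is realizable, then almost surely some member of $\cH$ fits both $\cD_n$ and $(\Xp,\Yp)$. Hence no error is made.

In the second case, put
\begin{equation}\label{eq:rhat}
\hat r=\sup\{d_T(h,h'):\ h,h'\in\cH \text{ agree on the features of }\cD_n\},
\end{equation}
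and use $\hat h$ with the guard $F_{1-\eps}(\hat h,\hat r)$. This procedure is exact by~\eqref{eq:exact}. If $\Pro$ is realizable, then almost surely some member of $\cH$ agrees with $s^*$ on all observed features. Thus $\hat h$ fits $\cD_n$ and $d_T(\hat h,s^*)\le\hat r$. Applying~\eqref{eq:unif} to the functions $\1\{h\ne h'\}$, on $\cD_n$ and on the pool, gives $\bP(\hat r>r_0)\le Ce^{-cn}$. Proposition~\ref{prop:guard} with $h^*=s^*$ yields $\eps\bR_n\le Ce^{-cn}$.

\subsubsection{Lower bound in the second case}

Let $y$ be the label of an uncountable star. Lemma~\ref{lem:perfect}, applied to star tuples in $\cX\times\{y\}$, gives a Cantor set $K$ that is a star with this label. Take an atomless law $\mu$ on $K$, and define
\[
\Pro^0=\mu\otimes\delta_y,\qquad \Pro^x=\tfrac12\Pro^0+\tfrac12\delta_{(x,1-y)}\quad(x\in K).
\]
By the star property, a finite sample from any of these laws is almost surely fitted by a member of $\cH$. By~\eqref{eq:unif}, these laws are realizable.

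If $\bR_n$ does not tend to zero under $\Pro^0$, we are done. Otherwise, let $a_n(x)$ be the probability of returning $\{y\}$ at the feature $x$ when both samples come from $\Pro^0$. Then $\int a_n\,d\mu\to\eps$. By the reverse Fatou lemma, $\limsup a_n(x)>0$ for some $x\in K$. Under $\Pro^x$, with probability $2^{-n-N-1}$, both samples come from the component $\Pro^0$ and the new pair is $(x,1-y)$. Hence $\bR_n\ge2^{-n-N-1}a_n(x)$.

\subsubsection{Lower bound in the third case}

We randomize the target, as in the classical slow rate theorems~\cite[Chapter~7]{DGL96}, but we spread each perturbation over the whole space so that it cannot be rejected. Take $\mu$ and $\Pi_m$ from Lemma~\ref{lem:cells}. For $k\ge1$, choose increasing $n_k$ with $u_{n_k}\le4^{-k}$, and $m_k$ with $2^{m_k}\ge2^kn_k$.

Let $\zeta_k$ be a random function that is constant on the cells of $\Pi_{m_k}$, with Bernoulli$(2^{-k})$ values. All values are independent, across cells and across $k$. Almost surely $\sum_k\mu(\zeta_k=1)<\infty$. Then $h^*=\sum_k\zeta_k \bmod 2$ is defined $\mu$-almost everywhere, and it belongs to $\Hbar$ because each partial sum coincides almost everywhere with a member of $\cH$. The law of $(X,h^*(X))$ is thus realizable.

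Let $h^*_k$ be the same sum without $\zeta_k$. Conditionally on $(\zeta_j)_{j\ge1}$, and at sample size $n_k$, define
\[
a_k=\bP\big(\hG=\{h^*_k(\Xp)\},\ \zeta_k(\Xp)=1\big),\qquad
b_k=\bP\big(\hG=\{1-h^*_k(\Xp)\},\ \zeta_k(\Xp)=0\big),
\]
and $W_k=2^ka_k+2b_k$. These two events are disjoint and both produce an error. Therefore $\bR_{n_k}\ge a_k+b_k\ge2^{-k}W_k$.

Now average over the $\zeta_j$ as well. With probability at least $1-2^{-k}$, the cell of $\Pi_{m_k}$ containing $\Xp$ contains no labeled feature. Given this event, $\zeta_k(\Xp)$ is a Bernoulli$(2^{-k})$ variable independent of $(\hG,h^*_k(\Xp))$. So $\bE W_k$ is at least the average probability of classifying, minus $2^{-k}$. By dominated convergence, $\liminf\bE W_k\ge\eps$.

Moreover $W_k\le2^k\mu(\zeta_k=1)+2$, where the first term has mean one and variance at most $2^{k-m_k}\le1$. The $W_k$ are therefore uniformly integrable, and cannot tend to zero almost surely. Some realizable choice of $h^*$ thus has $\limsup W_k>0$. For this choice, $\bR_{n_k}\ge4^{-k}\ge u_{n_k}$ infinitely often. \qed

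\subsection{Proof of Theorem~\ref{thm:ssl}}

Index all $M=n+T$ features so that $I=\{1,\dots,n\}$ corresponds to $\cD_n$. For $J\subset\{1,\dots,M\}$, let $\rho(J)$ be the largest proportion of the $M$ features on which two members of $\cH$ can disagree while agreeing on the features indexed by $J$. With $\xi'$ uniform and independent, set
\[
U=\binom Mn^{-1}\Big(\#\{J:\rho(J)<\rho(I)\}+\xi'\,\#\{J:\rho(J)=\rho(I)\}\Big),
\]
where $J$ ranges over the sets of size $n$. By exchangeability of the features, $U$ is uniform on $[0,1]$.

Put $\delta=1-\sqrt\eps$. If $U>\sqrt\eps$, reject. Otherwise use Definition~\ref{def:set} at level $\sqrt\eps$, with $\hat h$ and the guard $F_\delta(\hat h,\hat r)$, where $\hat r$ is given by~\eqref{eq:rhat}. Since $U$ is a symmetric function of the pool, \eqref{eq:exact} shows that the probability of classifying is $\eps$.

Let $\Pro$ be realizable and take $r_0$ from Proposition~\ref{prop:guard} with $h^*=s^*$. As before, $d_T(\hat h,s^*)\le\hat r$ almost surely. It suffices to prove that $\bP(U\le\sqrt\eps,\ \hat r>r_0)\le Ce^{-cN}$.

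Let $\bar\rho_m$ be the average of $\rho(J)$ over the sets of size $m$. It is nonincreasing in $m$. If $U\le\sqrt\eps$, a proportion at least $\delta$ of the sets of size $n$ satisfy $\rho(J)\ge\rho(I)$. Since $M\le2T$, it follows that, for $n\ge n_0$,
\[
\hat r\le2\rho(I)\le2\bar\rho_n/\delta\le2\bar\rho_{n_0}/\delta .
\]
Put $u=\delta r_0/2$ and apply~\eqref{eq:unif} to the functions $\1\{h\ne h'\}$. Choose $n_0$ such that $\bE\Delta_m\le u/4$ for all $m\ge n_0$. Then $\bE\bar\rho_{n_0}\le\bE\Delta_{n_0}+\bE\Delta_M\le u/2$.

Changing the $i$th feature changes $\rho(J)$ by at most $1/M$ if $i\notin J$, and a proportion $n_0/M$ of the sets of size $n_0$ contain $i$. Thus $\bar\rho_{n_0}$ changes by at most $(n_0+1)/M$. McDiarmid's inequality gives
\[
\bP(\bar\rho_{n_0}>u)\le2\exp\Big(-\frac{Mu^2}{2(n_0+1)^2}\Big),
\]
which is the required bound. \qed

\subsection{Proof of Theorem~\ref{thm:labels}}

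All three procedures are exact by~\eqref{eq:exact}.

\subsubsection{First statement}

Let $\widehat{\mathfrak R}=\bE_\sigma\sup_h|n^{-1}\sum_i\sigma_i\1\{h(X_i)\ne Y_i\}|$, where the $\sigma_i$ are independent uniform signs. Put
\[
\tau_n=\sqrt{\frac{\psi(n)+\log(n+1)}{n}},\qquad \hat b=2\widehat{\mathfrak R}+3\tau_n,\qquad b_n=2\bE\widehat{\mathfrak R}+5\tau_n .
\]
The proof of Proposition~\ref{prop:gc} shows that $b_n\to0$. By symmetrization and McDiarmid's inequality, for every $\Pro$, with probability at least $1-Ce^{-\psi(n)}$,
\begin{equation}\label{eq:omega}
\sup_{h\in\cH}|R_n(h)-R(h)|\le\hat b\le b_n .
\end{equation}
Let $\widehat\cH=\{h\in\cH:R_n(h)\le R_n(\hat h)+3\hat b\}$ and $r=\sup_{h\in\widehat\cH}d_T(h,\hat h)$. Use $\hat h$ with the guard $F_{1-\eps}(\hat h,r)$.

Let $\Pro$ be as in the statement, so that $R_\cH=R(s^*)$, and assume~\eqref{eq:omega}. The set $\widehat\cH$ contains every $h\in\cH$ with $R(h)\le R_\cH+\hat b$. Almost surely one of these agrees with $s^*$ on the pool, so $d_T(\hat h,s^*)\le r$. Conversely, each $h\in\widehat\cH$ has $R(h)-R(s^*)\le5b_n$. For every $u>0$, it therefore satisfies
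\[
d(h,s^*)\le\mu(|2\eta^*-1|\le u)+5b_n/u .
\]
Take $r_0$ from Proposition~\ref{prop:guard} with $h^*=s^*$. The right side is at most $r_0/4$ for a small fixed $u$ and all large $n$. By~\eqref{eq:unif} on the pool, $r\le r_0$ outside a further event of probability $Ce^{-cn}$. Proposition~\ref{prop:guard} concludes the proof, since $\psi(n)=o(n)$.

\subsubsection{Second statement}

Use $\hat h$ with the guard $F_{1-\eps}(\hat h)$. A VC class is totally bounded for $d$, so $\Hbar$ is compact. The risk is continuous, and its minimizers over $\Hbar$ form a nonempty compact set. For each minimizer $h^*$, take the radius $r_0(h^*)$ of Proposition~\ref{prop:guard}. Finitely many open balls, with centers $h^*_1,\dots,h^*_L$ and radii $r_0(h^*_j)/2$, cover all minimizers.

By compactness, $R-R_\cH$ is bounded away from zero on the part of $\Hbar$ outside these balls. By~\eqref{eq:unif}, $\hat h$ lies in one of the balls with probability at least $1-Ce^{-cn}$. Let $\tilde h$ be the center of the first ball containing $\hat h$, or $h^*_1$ if there is none. When $\hat h$ lies in a ball, Hoeffding's inequality, applied conditionally on $\cD_n$, gives $d_T(\hat h,\tilde h)\le r_0(\tilde h)$ with probability at least $1-Ce^{-cN}$. It remains to intersect with the $L$ events of Proposition~\ref{prop:guard}.

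\subsubsection{Third statement}

A pair $(h_1,h_2)$ defines the confidence set $x\mapsto\{h_1(x),h_2(x)\}$. Among the pairs in $\cH^2$ that agree on a proportion at least $\eps'$ of $\cD_n$, choose one that minimizes the empirical frequency of $\{h_1(X)=h_2(X)\ne Y\}$. Let $g_1$ and $g_2$ be the minimum and the maximum of this pair, and let $\Gamma=\{g_1,g_2\}$. With $\delta=(\eps'-\eps)/3$, use $g_1$ with the guard
\[
F=F_\delta(g_1)\cup F_\delta(g_2)\cup\{i:g_1(Z_i)\ne g_2(Z_i)\}.
\]

Put $\alpha=\alpha_{\eps'}\in(1/2,1)$, $h^*_1=\1\{\eta^*\ge\alpha\}$ and $h^*_2=\1\{\eta^*\ge1-\alpha\}$. These classifiers belong to $\Hbar$. By (A1), $\Gamma^\bullet_{\eps'}=\{h^*_1,h^*_2\}$ almost everywhere, and this set classifies with probability $\eps'$. Write $e^*=\Pro(Y\notin\Gamma^\bullet_{\eps'}(X))$.

Fix $0<u<(1-\eps')/2$. The oracle of level $\eps'+2u$ can be approximated, up to a set of mass $u$, by a pair in $\cH^2$. This pair classifies with probability at least $\eps'+u$ and errs with probability at most $e^*+3u$. By~\eqref{eq:unif}, with probability at least $1-Ce^{-cn}$, the empirical frequencies of classifying and of erring are within $u$ of their means for all pairs. The approximating pair is then feasible, and so
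\[
\mu(|\Gamma|=1)\ge\eps'-u,\qquad \Pro(Y\notin\Gamma(X))\le e^*+5u .
\]
Consider Chow's risk $\Pro(Y\notin\Gamma(X))+(1-\alpha)\mu(|\Gamma|=2)$. The excess of $\Gamma$ over $\Gamma^\bullet_{\eps'}$ is at most $6u$. At each $x$, a decision different from that of the oracle adds at least $|f^*(x)-\alpha|$ to the conditional risk. Hence
\[
\mu(\Gamma\ne\Gamma^\bullet_{\eps'})\le\mu(|f^*-\alpha|\le\sqrt u)+6\sqrt u .
\]
The left side bounds $d(g_1,h^*_1)$ and $d(g_2,h^*_2)$, and by (A1) the right side tends to zero with $u$.

F a small fixed $u$, Hoeffding's inequality on the pool therefore gives $d_T(g_j,h^*_j)\le r_0(h^*_j)$ for $j=1,2$, and $d_T(g_1,g_2)\le1-\eps'+\delta$, outside a further event of probability $Ce^{-cN}$. Then $|F|\le(1-\eps)T$. On the two events of Proposition~\ref{prop:guard}, we have $h^*_1=g_1=g_2=h^*_2$ at every pool point outside $F$. At such a point the oracle returns the label given by $g_1$. \qed

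\subsection{Proof of Theorem~\ref{thm:agn}}

The third case follows from Theorem~\ref{thm:real}.

\subsubsection{Finite classes}

Use $\hat h$ with an empty guard. Then $\bR_n=\bE R(\hat h)$. By Hoeffding's inequality, $\hat h$ minimizes $R$ over $\cH$ with probability at least $1-Ce^{-cn}$, which proves the upper bound.

For the lower bound, take a point $x$ at which two members of $\cH$ disagree. For $y=0,1$, let $\Pro_y$ be the law with $X=x$ and $\Pro_y(Y=y)=2/3$. Under this law, $R_\cH=1/3$ and $\cE_n\ge\bP_y(\hG=\{1-y\})/3$. The likelihood ratio of the two labeled samples is at least $2^{-n}$. The sum of the two excess risks is therefore at least $2^{-n}\bP_0(|\hG|=1)/3$, and the claim follows.

\subsubsection{Lower bound for infinite classes}

We construct distinct points $x_k$, labels $y_k$ and classifiers $h_k\in\cH$, for $k\ge1$, such that $h_k(x_i)=y_i$ for $i<k$ and $h_k(x_k)\ne y_k$. Suppose that infinitely many classifiers fit the first $k-1$ pairs. Choose a point $x_k$ on which they do not all agree, and a label $y_k$ given to it by infinitely many of them. Let $h_k$ be one of them that gives the other label.

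Put $\mu(x_i)=2^{-i}$. Under $\Pro_0$, the label of $x_i$ is $y_i$ with probability $3/4$. Under $\Pro_k$, it is $h_k(x_i)$ with probability $3/4$ for $i\ne k$, and with probability one for $i=k$. Then $R_\cH=1/4$ under $\Pro_0$, and $R_\cH=(1-2^{-k})/4$ under $\Pro_k$. The two laws differ only at the points $x_i$ with $i\ge k$, so $\mathrm{KL}(\Pro_k\|\Pro_0)\le2^{1-k}\log4$.

Suppose that a procedure of level $\eps$ has an exponential rate for every distribution, and fix $k$. Let $a_n$ and $a'_n$ be its probabilities of returning $\{1-y_k\}$ at $x_k$, when the samples come from $\Pro_k$ and $\Pro_0$ respectively. Under $\Pro_k$, every other assignment of a label to a point has conditional error at least $1/4$. Hence
\[
\bR_n\ge\frac14\Big(1-\frac{2^{-k}a_n}{\bP_k(|\hG|=1)}\Big).
\]
Since $\limsup\cE_n\le0$ under $\Pro_k$, this forces $a_n\ge\eps/2$ for all large $n$.

The unlabeled sample has the same law under $\Pro_k$ and $\Pro_0$. The data processing inequality thus gives
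\[
a_n\log(1/a'_n)-\log2\le n2^{1-k}\log4 .
\]
Under $\Pro_0$, every assigned label has conditional error at least $1/4$, and the label $1-y_k$ at $x_k$ has error $3/4$. So $\cE_n\ge2^{-k-1}a'_n$ under $\Pro_0$, and
\[
\liminf_n\frac{\log\cE_n}{n}\ge-\frac{2^{2-k}\log4}{\eps}.
\]
As $k$ is arbitrary, this contradicts the exponential rate under $\Pro_0$.

\subsubsection{Upper bound for countable VC dimension}

Let $(B_j)_{j\ge1}$ enumerate a countable algebra that generates the Borel sets. Define
\[
\gamma(j,y)=R_\cH\,\mu(B_j)-\Pro(X\in B_j,\ Y\ne y).
\]
Let $\hat\gamma(j,y)$ be its empirical version on $\cD_n$, with $R_n(\hat h)$ in place of $R_\cH$. Let $\Omega$ be the event that~\eqref{eq:omega} holds and that the two empirical frequencies in $\hat\gamma(j,y)$ are within $\tau_n$ of their means, for all $j\le n$ and both $y$. Hoeffding's inequality and a union bound give $\bP(\Omega^c)\le Ce^{-\psi(n)}$. On $\Omega$,
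\[
R(\hat h)\le R_\cH+2\hat b,\qquad |\hat\gamma(j,y)-\gamma(j,y)|\le3\hat b\quad(j\le n).
\]

Put $t=\min(\eps,1-\eps)$. Call $(j,y)$ \emph{profitable} if $j\le n$ and $t(\hat\gamma(j,y)-3\hat b)\ge2\hat b$. On $\Omega$, a profitable pair satisfies $t\gamma(j,y)\ge2\hat b>0$.

If no pair is profitable, apply the first procedure of Theorem~\ref{thm:labels}. Otherwise take the first profitable pair $(j,y)$ and randomize between two rules.
\begin{itemize}
\item With probability $t$, return $\{y\}$ if $\Xp\in B_j$, and reject otherwise.
\item With probability $1-t$, return $\{\hat h(\Xp)\}$ with conditional probability $(\eps-t\1\{Z_1\in B_j\})/(1-t)$, and reject otherwise.
\end{itemize}
The last ratio lies in $[0,1]$, and $Z_1$ is independent of $(\Xp,\Yp)$. Given $\cD_n$, this rule classifies with probability $t\mu(B_j)+\eps-t\mu(B_j)=\eps$. The whole procedure is therefore exact. On $\Omega$, if a profitable pair exists, then
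\begin{align}
\bP(\Yp\notin\hG\mid\cD_n)&=t\,\Pro(X\in B_j,\ Y\ne y)+(\eps-t\mu(B_j))R(\hat h)\notag\\
&\le\eps R_\cH-t\gamma(j,y)+2\hat b\ \le\ \eps R_\cH .\label{eq:profit}
\end{align}

Suppose first that $\gamma(j,y)>0$ for some pair. Since $\hat b\le b_n\to0$ on $\Omega$, this pair is profitable on $\Omega$ for all large $n$. Then~\eqref{eq:profit} gives $\cE_n\le\bP(\Omega^c)/\eps$.

Suppose now that $\gamma(j,y)\le0$ for all pairs. Every Borel set can be approximated in $\mu$-measure by the $B_j$, so $\min(\eta^*,1-\eta^*)\ge R_\cH$ almost everywhere. The mean of the left side is the Bayes risk, which is at most $R_\cH$. Hence
\[
\min(\eta^*,1-\eta^*)=R_\cH\qquad\mu\text{-almost everywhere}.
\]
If $R_\cH=1/2$, then $\cE_n=0$. Otherwise $\mu(\eta^*=1/2)=0$ and $R(h)-R_\cH=(1-2R_\cH)\,d(h,s^*)$, so that $s^*\in\Hbar$. No pair is profitable on $\Omega$, and the first statement of Theorem~\ref{thm:labels} gives
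\[
\eps\,\cE_n=(1-2R_\cH)\,\bP\big(s^*(\Xp)\notin\hG\big)\le Ce^{-\psi(n)}.
\]
This completes the proof. \qed

\end{document}
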